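# Inverse Problem for Random Recurrent Neuronal Networks: Complete Positivity and the Repertoire of Mean-Field Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which autocovariances a population of a block-structured random network can approximate in the mean-field limit when the number of other populations is unrestricted. For first-order units with Lipschitz dynamics, nondecreasing transfer functions, and mean rates that do not change sign, every autocovariance is completely positive: sampled at finitely many times, it is a Gram matrix of vectors with nonnegative entries. Conversely, every continuous completely positive kernel on a bounded time window is produced, recurrently and to any accuracy, by an autonomous network of identical noise-free tanh units with independent zero-mean couplings. The number of populations, the common time constant, and the variances of couplings and initial states depend on the target and the accuracy. The same condition characterizes time-averaged autocorrelations. It yields parameter-free tests of the model, including a sharp bound on rhythmic activity.

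---

***Introduction.—*** Mean-field theory reduces a large network with random couplings to one stochastic equation per population [1–3]. Large deviations theory justifies this reduction on bounded time intervals [4–6]. Van Meegen, Kühn, and Helias [7] expressed the rate function of a multi-population network through Kullback–Leibler divergences and used it to approach the inverse problem: given a desired dynamics, find parameters that produce it. Their method estimates the coupling variances when all populations are recorded. They left open whether the model is adequate for cortical data.

Both the inverse problem and the question of adequacy depend on which statistics the model can produce at all. A recording misses most populations, so a poor fit can always be blamed on the hidden ones. Known universality results do not decide the matter, because they adjust individual weights [8], a low-rank structure [9], or the transfer function of a static network [10]. In a block-structured random network, only the variances of the weights can be adjusted.

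In this Letter we show that the model obeys one constraint, complete positivity of the autocovariance, and that up to arbitrarily small errors it obeys no other. The constraint holds for any number of populations and any coupling strengths, in transient and chaotic states alike. Everything it permits is already produced by the simplest multi-population model [3].

We begin with the model and the constraint. Next we state the converse and explain its construction. Finally we derive tests for data. All proofs are in the Supplemental Material.

***Model.—*** Unit $i$ of population $\alpha$ obeys

$$
\tau_\alpha\dot x_i^\alpha=-U_\alpha'(x_i^\alpha)+\sum_\beta\sum_{j=1}^{N_\beta}J_{ij}^{\alpha\beta}\phi_\beta(x_j^\beta)+\xi_i^\alpha. \tag{1}
$$

The couplings are independent centered Gaussians of variance $g_{\alpha\beta}^2/N_\beta$, and the $\xi_i^\alpha$ are independent white noises of intensity $2D_\alpha\ge0$. There are finitely many populations. We study the mean-field equations

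$$
\tau_\alpha\dot x^\alpha=-U_\alpha'(x^\alpha)+I_\alpha(t)+\int_0^t\Gamma_\alpha(t,s)\,\phi_\alpha(x^\alpha(s))\,ds+\eta_\alpha+\xi_\alpha. \tag{2}
$$

Here $x^\alpha(0)$, $\xi_\alpha$, and $\eta_\alpha$ are independent, and $\eta_\alpha$ is a centered Gaussian process with

$$
\langle\eta_\alpha(t)\eta_\alpha(s)\rangle=\sum_\beta g_{\alpha\beta}^2C^\beta(t,s),\qquad C^\beta(t,s)=\langle\phi_\beta(x^\beta(t))\,\phi_\beta(x^\beta(s))\rangle. \tag{3}
$$

For $I=\Gamma=0$ these equations describe the most likely empirical measures of Eq. (1), at which the rate function of Ref. [7] vanishes. The two additional terms cover two extensions proposed there. Couplings with nonzero mean contribute a deterministic drive $I_\alpha$ [2, 11], and correlations between reciprocal couplings contribute a memory kernel $\Gamma_\alpha$ [12]. Our observable is the covariance across the units of one population,

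$$
K^\alpha(t,s)=\operatorname{Cov}\big(x^\alpha(t),x^\alpha(s)\big).
$$

We call a network *admissible* if it meets three conditions.

1. $U_\alpha'$ and $\phi_\alpha$ are Lipschitz, $I_\alpha$ is continuous, $\Gamma_\alpha$ is measurable and locally bounded, and $x^\alpha(0)$ has finite variance.
2. $\phi_\alpha$ is nondecreasing and $\Gamma_\alpha\ge0$.
3. No mean rate $\langle\phi_\alpha(x^\alpha(t))\rangle$ changes sign in time.

Nonnegative reciprocal correlations give $\Gamma_\alpha\geq0$ (Appendix A3). The third condition holds whenever rates are nonnegative. It also holds for even potentials and odd transfer functions with $I=0$ and symmetric initial laws, since the mean rates then vanish.

For the converse we fix one odd, bounded, Lipschitz, nondecreasing function $\phi$ that is $C^3$ near zero with $\phi'(0)>0>\phi'''(0)$. Both $\tanh$ and the error function qualify. A network is *plain* if all units have this transfer function, the potential $x^2/2$, and a common time constant $\tau$, if $D=I=\Gamma=0$, and if the initial states are centered Gaussians with population-specific variances, possibly zero.

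Plain networks are admissible. Their mean-field laws are centered Gaussian, so $K^\alpha$ determines the whole law. The empirical covariances of finite plain networks converge to $K^\alpha$ on bounded time intervals (Appendix A4).

***Complete Positivity.—*** A matrix is *completely positive* (CP) if it is a finite sum $\sum_j b_jb_j^{\mathsf T}$ in which every vector $b_j$ has nonnegative entries. These matrices form a closed convex cone. A kernel $K$ is CP if every matrix $(K(t_i,t_j))_{i,j}$ is CP.

**Theorem 1.** *In every admissible network, the covariance kernels of $x^\alpha$ and of $\phi_\alpha(x^\alpha)$ are CP for all $\alpha$.*

A Gaussian input with CP covariance is, in the limit, a sum of independent amplitudes times nonnegative waveforms. A first-order unit responds monotonically to each amplitude, and monotone functions of independent variables have a CP covariance. The property therefore survives the self-consistency loop (Appendix A2).

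The condition on the mean rates is needed. An isolated, deterministic tanh population with a suitable drive has $C(t,s)=m(t)m(s)$ for any smooth $m$ with $|m|<1$. If $m$ changes sign, a fast population that receives this input has negative covariances.

***Inverse Problem.—*** Our main result is that Theorem 1 is the only restriction.

**Theorem 2.** *For a continuous kernel $K$ on $[0,T]^2$, the following are equivalent.*

*(i) $K$ is CP.*

*(ii) For every $\varepsilon>0$ there are an admissible network and a time $t_0$ such that*

$$
\sup_{u,v\in[0,T]}\big|K^1(t_0+u,t_0+v)-K(u,v)\big|\le\varepsilon. \tag{4}
$$

*(iii) For every $\varepsilon>0$ there is a plain network such that every sufficiently late interval of length $2T$ contains a time $t_0$ satisfying Eq. (4).*

Power spectra are estimated from time averages, so we also consider

$$
\bar K_\Theta(u,v)=\frac1\Theta\int_0^\Theta K^1(t+u,t+v)\,dt.
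$$

Call a continuous even function $c$ *attainable* in a class of networks if, for all $T,\varepsilon>0$, some network of the class satisfies

$$
\limsup_{\Theta\to\infty}\ \sup_{u,v\in[0,T]}\big|\bar K_\Theta(u,v)-c(u-v)\big|\le\varepsilon. \tag{5}
$$

The mean-field state itself need not be stationary.

**Theorem 3.** *The following are equivalent: the kernel $c(t-s)$ is CP; $c$ is attainable by admissible networks; $c$ is attainable by plain networks.*

Thus, within the admissible class, noise, multistable units, diverse time constants, mean couplings, and reciprocal correlations add nothing to the closure of the set of autocovariances.

***Construction.—*** We have to produce sums of kernels $m(t)m(s)$ with arbitrary $m\ge0$. The difficulty is that populations interact only by adding covariances. Added fluctuations do reduce the gain of a unit, as in gain modulation by background input [13]. However, the controlling signal also passes its own correlations to the output.

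We remove these correlations with long chains of weakly nonlinear populations. Such chains normalize the variance and separate nearby inputs, two effects known from deep networks [14, 15]. Combined with low-pass filtering by linear chains [16], they turn a slow signal into a fast one whose variance still encodes the original variance. The fast signal sets the gain for a carrier and is then filtered out.

For slowly varying kernels $A$ and $B$ and any continuous $m\geq0$, this approximates the operation

$$
(A,B)\ \longmapsto\ m\big(A(t,t)\big)\,m\big(A(s,s)\big)\,B(t,s) \tag{6}
$$

uniformly over all lags (Appendices B and D). The auxiliary fluctuations come from a noise-free recurrent loop, whose decorrelation we prove for all times (Appendix C). A second loop provides a clock that controls the gains (Appendix E).

***Model Tests.—*** The valid linear tests of the model are now known exactly. An inequality $\sum_{ij}M_{ij}K^\alpha(t_0+u_i,t_0+u_j)\ge0$, with distinct $u_i$, holds for all admissible networks and all $t_0$ if and only if $b^{\mathsf T}Mb\geq0$ for all nonnegative vectors $b$.

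For at most four times, CP means positive semidefinite with nonnegative entries [17]. From five times on there are further conditions. The Motzkin–Straus theorem [18] for the five-cycle states that $4\sum_ib_ib_{i+1}\le(\sum_ib_i)^2$ for $b\ge0$. Hence

$$
4\sum_{i=1}^5K^\alpha(t_i,t_{i+1})\le\sum_{i,j=1}^5K^\alpha(t_i,t_j),\qquad t_6=t_1. \tag{7}
$$

The kernel $\cos^2(t-s)$ is positive semidefinite and nonnegative. At $t_i=i\pi/5$, however, the two sides of Eq. (7) are $13.09\ldots$ and $12.5$. No choice of hidden populations can explain it.

Weak membership in the CP cone is NP-hard [19], and every CP matrix extends by interpolation to a continuous CP kernel. Deciding approximate compatibility of a covariance matrix with the model is therefore NP-hard as well. For rhythms there is an explicit bound (Appendix E3).

**Corollary.** *If $c(u)=S_0+2\sum_{k=1}^nS_k\cos(k\Omega u)$, with $\Omega>0$, is attainable by admissible networks, then*

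$$
S_1\le S_0\cos^2\frac{\pi}{n+2}. \tag{8}
$$

*For every $n\geq1$, equality holds for a nonzero $c$ that is attainable by plain networks.*

In particular, if the autocorrelation consists of a constant and one sinusoid, the sinusoid carries at most one third of the variance.

***Discussion.—*** We have characterized the closure of the set of autocovariances of admissible random networks in the mean-field limit. This settles which targets the inverse problem of Ref. [7] can meet when hidden populations are allowed. It also makes the model testable without knowledge of those populations. A significant violation of complete positivity within one large population points to an ingredient outside the admissible class, such as adaptation, negative reciprocal correlations, or unit-specific structure in weights or inputs.

The converse has limitations. It uses many populations, a time constant much shorter than the features of the target, and suitably chosen initial variances. We give no useful bound on these resources. The limit $N\to\infty$ is taken before the limit of long times. Finding the repertoire at a fixed number of populations, or at a fixed ratio $T/\tau$, would give stronger tests and remains open.

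---

# Supplemental Material

## A. Mean-Field Equations and Complete Positivity

### 1. Existence and Uniqueness

We first put Eqs. (2) and (3) into a convenient form. Take a probability space with separable $L^2$ that carries the initial states, the noises, and an independent infinite-dimensional Gaussian Hilbert space. Choose linear isometries $V_{\alpha\beta}$ from $L^2$ into mutually orthogonal subspaces of that Gaussian space, and set

$$
\eta_\alpha(t)=\sum_\beta g_{\alpha\beta}V_{\alpha\beta}\,\phi_\beta(x^\beta(t)). \tag{A1}
$$

These processes are centered Gaussian, have covariance (3), and are independent of the initial states and noises. Equation (2) becomes a Lipschitz Volterra equation in $L^2$, which Picard iteration solves.

The law of each population is unique. Given couplings of two solutions, let $e(t)$ be the largest mean squared difference over the populations. Form jointly Gaussian inputs whose joint covariance is computed from these couplings as in Eq. (3). Drive both equations with these inputs and the same initial state and noise. This couples the same two laws with error at most $\mathrm{const}\cdot\int_0^te$. Iteration sends the error to zero on bounded intervals.

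### 2. Proof of Theorem 1

The following lemma is the Chebyshev–Harris argument [20], read as a statement about matrices.

**Lemma 1.** *Let $f_1,\dots,f_n$ be square-integrable, coordinatewise nondecreasing functions of finitely many independent real random variables. Their covariance matrix is CP.*

*Proof.* For one variable $\zeta$ with an independent copy $\zeta'$,

$$
\operatorname{Cov}(f)=\big\langle(f(\zeta)-f(\zeta'))(f(\zeta)-f(\zeta'))^{\mathsf T}\,\mathbf 1_{\zeta>\zeta'}\big\rangle,
$$

which is an average of CP matrices. For several variables, condition on the first and use $\operatorname{Cov}(f)=\langle\operatorname{Cov}(f\,|\,\zeta_1)\rangle+\operatorname{Cov}(\langle f\,|\,\zeta_1\rangle)$. The first term is CP by induction. The second is CP because $\langle f\,|\,\zeta_1\rangle$ is nondecreasing. ∎

Now consider Eq. (2) for one population with a prescribed centered Gaussian input $\eta$ whose covariance is continuous and CP. Replace $\eta$ and the Brownian motion $\int\xi$ by their piecewise linear interpolations on a fine grid. The random forcing then has the law of a finite sum $\sum_jb_j(t)\zeta_j$ with $b_j\ge0$ and independent standard Gaussians $\zeta_j$.

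The solution is nondecreasing in $x(0)$ and in each $\zeta_j$. Indeed, the difference of two solutions with ordered data satisfies

$$
\tau\dot\Delta=h_1\Delta+\int_0^t\Gamma(t,s)h_2(s)\Delta(s)\,ds+h_3,\qquad\Delta(0)\ge0,
$$

with $h_1,h_2$ bounded and $h_2,h_3\ge0$. Variation of constants and iteration express $\Delta$ as a series of nonnegative terms. By Lemma 1, the covariances of $x$ and $\phi(x)$ are CP. As the grid is refined, the solutions converge in $L^2$ by Gronwall's inequality, so the conclusion holds for the original forcing.

It remains to close the loop. Let $\bar\phi_\beta(t)$ be the mean rate of the true solution. In Eq. (A1), replace $\phi_\beta(x^\beta(t))$ by

$$
\bar\phi_\beta(t)+\phi_\beta(x^\beta(t))-\langle\phi_\beta(x^\beta(t))\rangle,
$$

keeping $\bar\phi_\beta$ fixed. Consider the map that sends $x$ to the solution of Eq. (2) with this input. The true solution is a fixed point. By the Volterra estimate above, the iterates started from $x=0$ converge to it in $L^2$.

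At each step the input covariance is

$$
\sum_\beta g_{\alpha\beta}^2\big[\bar\phi_\beta\otimes\bar\phi_\beta+\operatorname{Cov}\phi_\beta(x^\beta)\big].
$$

The first term is CP because $\bar\phi_\beta$ has one sign, and the second is CP by induction. All iterates, and hence their limit, have CP covariances. ∎

### 3. Reciprocal Correlations

For $U_\alpha\in C^2$ and $\phi_\alpha\in C^1$, the mean-field equations with nonnegative reciprocal correlations (cf. [12]) have

$$
\Gamma_\alpha(t,s)=\sum_\beta b_{\alpha\beta}\big\langle\phi_\beta'(x^\beta(t))\,\chi_\beta(t,s)\big\rangle,\qquad b_{\alpha\beta}\ge0.
$$

The response $\chi_\alpha$ satisfies $\chi_\alpha(s,s)=1/\tau_\alpha$ and

$$
\tau_\alpha\partial_t\chi_\alpha(t,s)=-U_\alpha''(x^\alpha(t))\chi_\alpha(t,s)+\int_s^t\Gamma_\alpha(t,t')\,\phi_\alpha'(x^\alpha(t'))\,\chi_\alpha(t',s)\,dt'.
$$

Any solution with locally bounded $\Gamma$ has $\Gamma\ge0$. On a bounded time interval, $\chi$ is bounded by Gronwall's inequality. Let $e(\ell)$ be the essential supremum of its negative part over all populations and all $t-s\le\ell$. The negative part of the integrand is at most a constant times $e(t-s)$. Variation of constants gives $e(\ell)\le\mathrm{const}\cdot\int_0^\ell e$, so $e=0$.

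### 4. Finite Networks

For a plain network with equal population sizes, $N_\alpha^{-1}\sum_ix_i^\alpha(t)x_i^\alpha(s)\to K^\alpha(t,s)$ in probability, uniformly on bounded sets.

We use the master theorem of Ref. [21]. It covers finite recursions built from i.i.d. Gaussian initial vectors, linear combinations, coordinatewise Lipschitz maps, and repeated multiplication by independent Gaussian matrices without transposes. It states that empirical second moments converge to those of the Gaussian recursion in which $Jh$ and $Jh'$ have covariance $g^2\langle hh'\rangle$.

For the Euler scheme of Eq. (1), this Gaussian recursion is the Euler scheme of Eqs. (2) and (A1). The operator norm of $J$ is bounded by a constant with probability tending to one. Both discretization errors therefore vanish with the step size, uniformly in $N$, which proves the claim.

## B. Circuits

From now on networks are plain, time is measured in units of $\tau$, and $\phi(\infty)=1$. The last normalization can be absorbed into the couplings.

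### 1. Filters

A *kernel* is a continuous positive semidefinite function on $[0,\infty)^2$, extended by zero to negative times. Define

$$
p_k(t)=\frac{t^{k-1}e^{-t}}{(k-1)!}\mathbf 1_{t\ge0},\qquad \mathcal L^kA(t,s)=\iint p_k(t-t')p_k(s-s')A(t',s')\,dt'ds'.
$$

For $k\geq2$ we have $\|p_k\|_\infty\le(2\pi(k-1))^{-1/2}$, $\|p_k'\|_1=2\|p_k\|_\infty$, and $\|p_k'\|_\infty=O(1/k)$.

Let $\Phi(a,a',c)=\langle\phi(x)\phi(x')\rangle$ for centered Gaussians with variances $a,a'$ and covariance $c$. For any function $\Psi$ of such triples, write

$$
\Psi[A](t,s)=\Psi\big(A(t,t),A(s,s),A(t,s)\big).
$$

The mean-field equations become

$$
K^\alpha=K^\alpha(0,0)\,p_1\otimes p_1+\mathcal L\sum_\beta g_{\alpha\beta}^2C^\beta,\qquad C^\alpha=\Phi[K^\alpha].
$$

A *circuit* is a finite acyclic set of populations with zero initial states. Each population receives a nonnegative combination of input kernels, rate kernels of earlier populations, and rate kernels of fixed autonomous plain networks. The output is a nonnegative combination of the rate kernels of the circuit. Since $|\phi|\le1$, the output has a bound that depends only on the circuit. Wiring circuits together, with or without loops, gives a plain network.

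Write $\phi(x)=\phi'(0)(x-\kappa x^3+o(x^3))$ with $\kappa>0$. The remainder is globally $O(|x|^3)$. Dominated convergence gives, locally uniformly as $\lambda\to0$,

$$
\Phi_\lambda(a,a',c):=\frac{\Phi(\lambda a,\lambda a',\lambda c)}{\lambda\phi'(0)^2}=c-3\kappa\lambda(a+a')c+o(\lambda). \tag{B1}
$$

The quantity $d_A(t,s)=(A(t,t)+A(s,s)-2A(t,s))^{1/2}$ is a pseudometric. We call $A$ *$\delta$-slow* if $d_A(t,s)\le\delta$ whenever $t,s\geq0$ and $|t-s|\le1$.

**Lemma 2.** *(a) For summable $w_k\ge0$, circuits approximate the operator $\sum_{k\ge1}w_k\mathcal L^k$ uniformly in time and uniformly over inputs with a given bound.*

*(b) Let $\omega(r)$ be $\mathbf 1_{(1,2]}(r)$ or $e^{-r}$, and put $\mathcal W_n=n^{-1}\sum_{k\ge2}\omega(k/n)\mathcal L^k$. Set $\bar t=(t+s)/2$, $u=(t-s)/\sqrt n$, and $\gamma_r(u)=(4\pi r)^{-1/2}e^{-u^2/4r}$. As $n\to\infty$,*

$$
\mathcal W_nA(t,s)=\int_0^\infty\!dr\,\omega(r)\!\int\!dv\,\gamma_r(u-v)\,A\Big(\bar t-rn+\tfrac{v\sqrt n}2,\ \bar t-rn-\tfrac{v\sqrt n}2\Big)+o(1). \tag{B2}
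$$

*Moreover, $\mathcal W_nA$ is $o(1)$-slow, and its diagonal changes by $o(1)$ over times $o(n)$. These estimates are uniform in time and over inputs with a given bound.*

*Proof.* By Eq. (B1), one population with weak input and rescaled output approximates $\mathcal L$. Chains and truncation of the sum give (a).

For (b), $\mathcal W_n$ averages over a pair of delays with density $n^{-1}\sum_k\omega(k/n)\,p_k\otimes p_k$. By the local central limit theorem, replacing $p_k$ by the Gaussian density with mean and variance $k$ costs $o(1)$ in $L^1$. Given $k$, the mean of the two delays divided by $n$ is then Gaussian with mean $k/n$ and variance $k/2n^2$. Their difference divided by $\sqrt n$ is independent of it, with density $\gamma_{k/n}$.

After summation over $k$, the joint density of these two variables converges almost everywhere to $\omega(r)\gamma_r(\cdot)$. Scheffé's lemma gives convergence in $L^1$, which proves Eq. (B2). Continuity of translations in $L^1$ gives the statement about the diagonal. Slowness follows from $d_{\mathcal L^kA}(t,s)^2\le|t-s|^2\|p_k'\|_1^2\sup|A|$. ∎

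### 2. Realizable Rules

A *rule* with $d$ inputs is a continuous function $\Psi(a,a',c)$ of $a,a'\in[0,\infty)^d$ and $c\in\mathbb R^d$ with $c_i^2\le a_ia_i'$. It is *realizable* if for all $M,\varepsilon>0$ there are a circuit and numbers $\delta,t_*>0$ with the following property. Whenever the inputs $A=(A_1,\dots,A_d)$ are bounded by $M$ and $\delta$-slow,

$$
|\text{output}(t,s)-\Psi[A](t,s)|\le\varepsilon\qquad\text{for all }t,s\ge t_*. \tag{B3}
$$

There is no restriction on $t-s$.

Every triple $(a,a',c)$ occurs for slow inputs at two late times, and outputs are positive semidefinite. A realizable rule therefore maps covariance triples to covariance triples, so realizable rules can be composed.

**Lemma 3.** *(a) Let a circuit satisfy Eq. (B3). Suppose its inputs are bounded by $M_0$, but are bounded by $M$ and $\delta$-slow only on $[t_1,t_2]$, where $t_2\le\infty$. Then its error is at most $2\varepsilon$ for $t,s\in[t_1+W,t_2]$. The time $W$ depends on $M_0$ and on the data in Eq. (B3), but not on $t_1,t_2$ or the inputs.*

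*(b) The rules $\Phi$ and $\sum_i\lambda_ic_i$ with $\lambda_i\ge0$ are realizable. Realizability is preserved by nonnegative linear combinations, locally uniform limits, and composition.*

*Proof.* (a) Freeze the inputs outside $[t_1,t_2]$ by projecting both time arguments onto this interval. The frozen inputs satisfy the hypothesis of Eq. (B3). For bounded $A,A'$ and $t,s\in[t_1+W,t_2]$,

$$
|\mathcal L(A-A')(t,s)|\le\sup_{[t_1,t_2]^2}|A-A'|+2e^{-W}\sup|A-A'|.
$$

Since $\Phi$ is uniformly continuous on bounded sets, induction over the populations shows that the true and frozen outputs differ by at most $\varepsilon$ for large $W$.

(b) Linear combinations and limits are immediate. For a sufficiently slow bounded input, $\mathcal LA$ is close to $A$ at late times. One population therefore realizes $\Phi$ of a nonnegative combination of inputs. Equation (B1) then gives the linear rules.

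For a composition, choose the outer circuit first, for a bound exceeding that of the inner rules by one. Next choose the inner circuits so accurate, and their inputs so slow, that their outputs meet the requirements of the outer circuit after a fixed time. This is possible by uniform continuity of the inner rules. Part (a) removes the initial period. ∎

### 3. Normalization and Decorrelation

For $0<\varepsilon<1$ define the increasing function

$$
\Lambda_\varepsilon(\rho)=\frac{\varepsilon\rho}{\sqrt{1-(1-\varepsilon^2)\rho^2}},\qquad|\rho|\le1.
$$

It fixes $\rho=1$ and is $O(\varepsilon)$ on compact subsets of $(-1,1)$.

**Lemma 4.** *For $\sigma>0$, the rule $N_\sigma(a,a',c)=c/\sqrt{(a+\sigma)(a'+\sigma)}$ is realizable. For all $\varepsilon\in(0,1)$ and $a_0,\zeta>0$ there is a realizable rule $R$ with $|R|\le1$ that vanishes when $aa'=0$ and satisfies*

$$
\big|R(a,a',c)-\Lambda_\varepsilon(c/\sqrt{aa'})\big|\le\zeta\qquad\text{for }a,a'\ge a_0.
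$$

*Proof.* By Eq. (B1), iteration of $\Phi_\lambda$ is a consistent one-step scheme, with step $6\kappa\lambda$, for

$$
\dot a=-a^2,\qquad\dot a'=-a'^2,\qquad\dot c=-\tfrac12(a+a')c.
$$

At time $1/\sigma$ the covariance equals $\sigma N_\sigma$. Lemma 3(b) gives the first claim.

Next let $F_\lambda(a,a',c)=\Phi(\lambda a,\lambda a',\lambda c)/\Phi(\lambda,\lambda,\lambda)$. This rule preserves unit variance, and by monotonicity of $\phi$ it preserves the bound one. In Gaussian $L^2$,

$$
\frac{\phi(\sqrt\lambda z)}{\sqrt\lambda\,\phi'(0)}=(1-3\kappa\lambda)z-\kappa\lambda(z^3-3z)+o(\lambda).
$$

The third Hermite component thus has relative weight $6\kappa^2\lambda^2+o(\lambda^2)$, and all higher components together have weight $o(\lambda^2)$. Mehler's formula gives, uniformly on $[-1,1]$,

$$
F_\lambda(1,1,\rho)=\rho-6\kappa^2\lambda^2(\rho-\rho^3)+o(\lambda^2).
$$

The iterates approximate the flow of $\dot\rho=-\rho+\rho^3$, whose map at time $\ln(1/\varepsilon)$ is $\Lambda_\varepsilon$. Choose an iterate with error at most $\zeta/2$, and precede it by $N_\sigma$ with $\sigma$ sufficiently small. ∎

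## C. Fluctuations Without Noise

### 1. A Recurrent Source

We construct an autonomous network whose output is nearly constant at short lags and nearly uncorrelated at long lags, at all late times.

**Lemma 5.** *For all $\ell,\varepsilon>0$ there are a plain network, a nonnegative combination $S$ of its rate kernels, and numbers $w,t_1$ such that, for $t,s\ge t_1$,*

$$
|S(t,s)-1|\le5\varepsilon\ \text{ if }|t-s|\le\ell,\qquad 0\le S(t,s)\le5\varepsilon\ \text{ if }|t-s|\ge w.
$$

*Proof.* As $\varepsilon\to0$, the function $\Lambda_\varepsilon(e^{-v^2/4})/\varepsilon$ tends to $(e^{v^2/2}-1)^{-1/2}$, which is not integrable at zero. By Fatou's lemma we may decrease $\varepsilon$ until $250\varepsilon<\gamma_4(0)$ and

$$
\int_1^2dr\int dv\,\gamma_r(v)\,\Lambda_\varepsilon(e^{-v^2/4})>253\varepsilon. \tag{C1}
$$

*The loop.* Take $R$ from Lemma 4 with $a_0=250\varepsilon$ and $\zeta=\varepsilon/2$. Fix a circuit that realizes $R$ with accuracy $\varepsilon/2$ for $M=3$. Let $S$ be its output. Using Lemma 2(a), supply it with the input

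$$
X=\mathcal W_nS+X_0+O(1/n),\qquad X_0=\sqrt n\sum_{k=n+1}^{4n}p_k\otimes p_k,
$$

where $\omega=\mathbf 1_{(1,2]}$. The seed $X_0$ is obtained by filtering the output of an isolated population with small initial variance, which after rescaling approximates $p_1\otimes p_1$.

The kernel $S$ is bounded independently of $n$, and it is nonnegative by Theorem 1. All error terms below refer to $n\to\infty$ and are uniform in time. We use $\bar t$ and $u$ as in Lemma 2, and let $E$ be the set of times within $n^{3/4}$ of $0$, $n$, or $4n$.

*The seed.* Since $\sum_kp_k=1$ and $p_k'=p_{k-1}-p_k$, the bounds on $p_k$ give $X_0\le1$ and $\sqrt n\sum_{k>n}p_k'^2=O(n^{-1/2})$. Hence $X_0$, and with it $X$, is $o(1)$-slow. The identity $\sum_kp_k(t)p_k(s)=e^{-t-s}\mathrm I_0(2\sqrt{ts})$, the asymptotics of the Bessel function $\mathrm I_0$, and Poisson tail bounds give

$$
X_0(t,s)=\gamma_{\bar t/n}(u)\,\mathbf 1_{[n,4n]}(\bar t)+o(1)\qquad(t,s\notin E). \tag{C2}
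$$

*Induction.* We claim that for large $n$ and all $t,s\notin E$,

$$
\begin{aligned}
S(t,s)&\le1+\varepsilon,\\
S(t,s)&\le5\varepsilon&&\text{if }|u|\ge1,\\
S(t,s)&\ge\Lambda_\varepsilon(e^{-u^2/4})-2\varepsilon&&\text{if }t,s>n.
\end{aligned} \tag{C3}
$$

Assume this up to time $t_{\max}-n/2$, which is vacuous for $t_{\max}=n/2$. Let $t,s\le t_{\max}$. Apart from a set of weight $o(1)$, both arguments of $S$ in Eq. (B2) lie outside $E$ and before $t_{\max}-n/2$. It follows that $X\le3$ up to time $t_{\max}$. Circuits are causal, so for $t,s\notin E$,

$$
|S(t,s)-R[X](t,s)|\le\varepsilon/2.
$$

This proves the first line of Eq. (C3). If $t<n$, then $X(t,t)=o(1)$ and hence $R[X](t,s)=o(1)$, which proves the second line in that case. The case $s<n$ is the same. From now on let $t,s>n$ lie outside $E$.

We have $X(t,t)\ge250\varepsilon$, and likewise at $s$. For $t<4n$ this follows from Eq. (C2). For $t>4n$ it follows from Eq. (B2), the third line of Eq. (C3) at earlier times, and Eq. (C1).

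In Eq. (B2) the kernel $S$ is nonnegative and even in $v$. We may therefore replace $\gamma_r(u-v)$ by

$$
\gamma_r(v)\,e^{-u^2/4r}\cosh(uv/2r).
$$

For $1\le r\le2$, the factor multiplying $\gamma_r(v)$ is at least $e^{-u^2/4}$. For $|v|\le1$ it is at most $e^{-u^2/16}$, because $\cosh x\le e^{x^2/2}$. The region $|v|>1$ contributes at most $5\varepsilon+o(1)$ by the induction hypothesis. The seed obeys the same two bounds, since $\gamma_r(u)=\gamma_r(0)e^{-u^2/4r}$ with $1\le r\le4$.

For bounded $u$, the variances of $X$ at $t$, $s$, and $\bar t$ agree up to $o(1)$. For large $u$, the Gaussian factors are negligible. Thus $\rho=X(t,s)/\sqrt{X(t,t)X(s,s)}$ satisfies

$$
e^{-u^2/4}-o(1)\le\rho\le e^{-u^2/16}+\tfrac5{250}+o(1).
$$

Recall that $|S(t,s)-\Lambda_\varepsilon(\rho)|\le\varepsilon$. The lower bound on $\rho$ gives the third line of Eq. (C3). For $|u|\ge1$ the upper bound gives $\rho<0.96$, and $\Lambda_\varepsilon(0.96)<4\varepsilon$ gives the second line.

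The errors do not depend on $t_{\max}$, so one large $n$ serves for the whole induction. Equation (C3) proves the lemma with $w=\sqrt n$ and $t_1=5n$, provided $n$ is large enough that $\Lambda_\varepsilon(e^{-\ell^2/4n})\geq1-\varepsilon$. ∎

### 2. Averaging over a Source

**Lemma 6.** *If $\Psi$ is a realizable rule with $d+1$ inputs, then the rule with $d$ inputs*

$$
\Psi^\circ(a,a',c)=\Psi\big((a,1),(a',1),(c,0)\big)
$$

*is realizable.*

*Proof.* Given $M$ and $\varepsilon$, choose a circuit for $\Psi$ with bound $M+2$ and accuracy $\varepsilon$. Feed its last input from Lemma 5, with $\ell=1$ and sufficiently high accuracy. By Lemma 3(a) and uniform continuity, the output is within $3\varepsilon$ of $\Psi^\circ[A](t,s)$ for all late $t,s$ with $|t-s|\ge w$.

Pass the output through $\mathcal L^k$, using Lemma 2(a). This filter gives weight at most $2w\|p_k\|_\infty$ to the band $|t'-s'|<w$, and vanishing weight to delays above $2k$. The output is bounded, so both contributions are below $\varepsilon$ for large $k$.

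Finally, require the inputs to be so slow that $\Psi^\circ[A]$ changes by at most $\varepsilon$ when its arguments move by at most $2k$. After $t_*$ is increased, the total error is a fixed multiple of $\varepsilon$. ∎

## D. Gain Modulation

We now prove Eq. (6), allowing several controls. For control inputs $A_1,\dots,A_d$ and a carrier input $B$, the *modulator with gain $m$* is the rule $m(a)m(a')c_B$. Here $a,a'$ are the variances of the controls and $c_B$ is the covariance of the carrier.

**Lemma 7.** *The modulator is realizable for every continuous $m:[0,\infty)^d\to[0,\infty)$.*

### 1. One Decreasing Gain

Apply the rule $R$ with $a_0=\varepsilon^2/2$ to $A+\varepsilon^2S/2$. Average over $S$ by Lemma 6 and let $\zeta\to0$. This shows that

$$
P_\varepsilon(a,a',c)=\Lambda_\varepsilon\left(\frac{c}{\sqrt{(a+\varepsilon^2/2)(a'+\varepsilon^2/2)}}\right)
$$

is realizable.

For $\nu>0$, form the three-input rule $\nu^{-1}N_1\big[P_\varepsilon[A+S]+\nu B\big]$ and average over this new input $S$. With $b,b'$ the variances of $B$, the result is

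$$
\frac{c_B+\nu^{-1}P_\varepsilon(a+1,a'+1,c_A)}{\sqrt{(1+y_\varepsilon(a)+\nu b)(1+y_\varepsilon(a')+\nu b')}},\qquad y_\varepsilon(a)=P_\varepsilon(a+1,a+1,a+1).
$$

For $a,a'\le M$ we have $|c_A|/\sqrt{(a+1)(a'+1)}\le M/(M+1)$. The second term of the numerator therefore tends to zero as $\varepsilon\to0$. The identity $\Lambda_\varepsilon(\rho)^{-2}=1+(\rho^{-2}-1)/\varepsilon^2$ gives $y_\varepsilon(a)\to\sqrt{(a+1)/(a+2)}$.

Letting first $\varepsilon\to0$ and then $\nu\to0$, both locally uniformly, we realize the modulator with gain

$$
m_0(a)=\left(1+\sqrt{\frac{a+1}{a+2}}\right)^{-1/2},\qquad m_0'(0)<0.
$$

### 2. Arbitrary Gains

Let $\mathcal V_d$ be the set of continuous $\psi$ for which the modulator with $d$ controls and gain $e^\psi$ is realizable. It contains the constants and is closed under locally uniform limits. It is closed under addition, by placing modulators in series. It contains $\psi_0(\lambda\cdot a)$ for $\psi_0=\ln m_0$ and every $\lambda\in[0,\infty)^d$.

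Moreover,

$$
\psi_1\in\mathcal V_1,\ \ \psi\in\mathcal V_d\quad\Longrightarrow\quad\psi_1(e^{2\psi})\in\mathcal V_d. \tag{D1}
$$

To see this, modulate an auxiliary carrier with gain $e^\psi$ and use the result as the control of a modulator with gain $e^{\psi_1}$. Lemma 6 sets the variance of the auxiliary carrier to one.

As $k\to\infty$,

$$
k\,[\psi_0(\lambda\cdot a/k)-\psi_0(0)]\to\psi_0'(0)\,\lambda\cdot a.
$$

Since $\psi_0'(0)<0$, the set $\mathcal V_d$ contains $-\lambda\cdot a$ for all $\lambda\geq0$. By Eq. (D1) it contains $-he^{-\lambda\cdot a}$ for all $h\ge0$. Hence $\mathcal V_1$ contains $ha=\lim_kk(1-e^{-ha/k})$. A second use of Eq. (D1) puts $+he^{-\lambda\cdot a}$ in $\mathcal V_d$.

So $\mathcal V_d$ contains the real span of these exponentials. By the Stone–Weierstrass theorem it contains every continuous function. Gains with zeros are limits of positive gains. ∎

## E. Prescribed Covariances

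### 1. Periodic Targets

**Proposition 8.** *Let $K$ be a continuous CP kernel on $\mathbb R^2$ that is periodic in each argument, and let $H,\varepsilon>0$. There are a plain network and a function $\theta$ such that, in physical time and for all sufficiently large $t$,*

$$
\sup_{u,v\in[0,H]}\big|K^1(t+u,t+v)-K(\theta(t)+u,\theta(t)+v)\big|\le\varepsilon.
$$

*Proof.* Rescale so that the period is $2\pi$. Factorize $K$ on a fine periodic grid and interpolate the factors linearly. Up to a small uniform error we may then assume $K=\sum_jm_j\otimes m_j$, with finitely many nonnegative periodic Lipschitz functions $m_j$. We will take $\tau=1/n$, so that time $t$ in the units of Appendix B is physical time $t/n$.

*The network.* Identify $\mathbb R^2$ with $\mathbb C$. For $q\in[0,\infty)^2$ define

$$
z(q)=\big(\min(q_1,4)-2\big)+i\big(\min(q_2,4)-2\big),\qquad G(q)=2+2i+\frac{(1+i)\,z(q)}{\max(|z(q)|,1/2)}.
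$$

Both components of $G$ are positive, bounded, and Lipschitz.

Two clock populations have covariances $X_1,X_2$ and variances $q_i(t)=X_i(t,t)$. Their rate kernels $\Phi[X_1],\Phi[X_2]$ serve as controls. The map $q\mapsto\Phi(q,q,q)$ is continuous and strictly increasing. Thus $z(q)$ is a continuous function of the control variances, which extends continuously to $[0,\infty)^2$.

Fix a small $\zeta>0$. By Lemma 7, choose modulator circuits of accuracy $\zeta$, for $M=2$, with gains

$$
\sqrt{G_1},\qquad\sqrt{G_2},\qquad m_j(\arg z)\min(1,2|z|).
$$

They share one carrier $B$. Call their outputs $Y_1$, $Y_2$, and $\tilde Y_j$. The target population receives $\sum_j\tilde Y_j$. With $\omega(r)=e^{-r}$, close the loop so that

$$
X_1=\mathcal W_n(Y_1+4Z)+O(1/n),\qquad X_2=\mathcal W_nY_2+O(1/n).
$$

This is possible by Lemma 2(a), the last factor $\mathcal L$ being supplied by the clock population itself.

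The kernel $Z$ starts the clock. It is the rate kernel of an isolated population with initial variance $e^{2t_2}$. Uniformly in $t_2$, $Z(t,s)$ tends to one when $t,s\geq0$ are both far below $t_2$, and to zero when either is far above $t_2$.

*Order of choices.* The modulator outputs are bounded independently of $n$, $B$, and $t_2$. By Lemma 2(b), the controls are therefore slow enough for the modulators when $n$ is large.

Given $n$, take $B$ from Lemma 5 with $\ell=(H+1)n$. Choose it so accurate that eventually it is slow enough for the modulators and within $\zeta$ of one at these lags. By Lemma 3(a), all modulators have error at most $2\zeta$ after a time $t_1$ that does not depend on $t_2$. Set $t_2=t_1+n^2$. Constants in $O(\zeta)$ below depend only on the $m_j$ and on $H$.

*The clock.* By Lemma 2(b), $q$ changes by $o(1)$ over times $O(\sqrt n)$. For large $n$ and all $t\ge t_2$, Eq. (B2) at zero lag therefore gives

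$$
q(t)=y(t/n)+O(\zeta),\qquad y(\sigma):=\int_0^\infty e^{-r}\Big[G\big(q(n\sigma-nr)\big)+4\cdot\mathbf 1_{n\sigma-nr<t_2}\Big]dr.
$$

The term containing 4 is real, so it acts on the first component. Times before $t_1$ contribute $o(1)$.

Put $\tilde y=y-2-2i$. At $\sigma=t_2/n$ we have $y_1\ge4$, so $|\tilde y|\ge2$. From then on,

$$
\dot y=-y+G(q(n\sigma))=-y+G(y)+O(\zeta).
$$

For $|\tilde y|\ge2$, the radius $|\tilde y|$ decreases at rate at least $2-\sqrt2-O(\zeta)$. For $1/2\le|\tilde y|\le2$ we have $z(y)=\tilde y$. With $\theta=\arg\tilde y$, this gives

$$
\frac{d|\tilde y|}{d\sigma}=1-|\tilde y|+O(\zeta),\qquad\frac{d\theta}{d\sigma}=\frac1{|\tilde y|}+O(\zeta).
$$

Hence $|\tilde y|=1+O(\zeta)$ and $\dot\theta=1+O(\zeta)$ at all sufficiently late times.

*The output.* For late $t,s$ with $|t-s|\le(H+1)n$, the target population receives

$$
\sum_jm_j(\theta(t/n))\,m_j(\theta(s/n))+O(\zeta).
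$$

Its own filter $\mathcal L$ preserves this estimate up to $o(1)$ for $|t-s|\le Hn$. Finally, $\theta(\sigma+u)=\theta(\sigma)+u+O(\zeta)$ for $u\in[0,H]$. Choosing $\zeta$ small and then $n$ large proves the proposition. ∎

### 2. Proofs of Theorems 2 and 3

Let $\Delta_L(t)$ be the distance from $t$ to $2L\mathbb Z$.

In Theorem 2, (iii) implies (ii) because plain networks are admissible. Theorem 1 and closedness of the CP cone show that (ii) implies (i). Given (i), the kernel $K(\Delta_T(t),\Delta_T(s))$ is continuous, CP, and $2T$-periodic. Apply Proposition 8 with $H=3T$. For each late $t$, choose $u_0\in[0,2T)$ with $\theta(t)+u_0\in2T\mathbb Z$. Then $t_0=t+u_0$ satisfies Eq. (4), which proves (iii). ∎

In Theorem 3, every $\bar K_\Theta$ of an admissible network is an average of CP kernels. Attainability therefore implies that $c(t-s)$ is CP.

Conversely, let $c(t-s)$ be CP. Then $K_L(t,s)=c(\Delta_L(t)-\Delta_L(s))$ is CP and $2L$-periodic. For $u,v\in[0,T]$ we have $K_L(t+u,t+v)=c(u-v)$ unless $[t,t+T]$ contains a multiple of $L$. The average over one period thus differs from $c(u-v)$ by at most $2c(0)T/L$. Take $L$ large and apply Proposition 8 with $H=2L+T$ and accuracy $\varepsilon/2$. Splitting $[0,\Theta]$ into intervals of length $2L$ gives Eq. (5) for a plain network. ∎

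### 3. Proof of the Corollary

Fejér's inequality [22] states that a nonnegative trigonometric polynomial $b$ of degree at most $n$ satisfies $|\hat b_1|\le\hat b_0\cos\frac{\pi}{n+2}$, with equality for some $b\ne0$.

Take $\Omega=1$ and sample $c(t-s)$ at $M>2n$ equally spaced phases. By Theorem 3 the resulting matrix is $\sum_jb^{(j)}b^{(j)\mathsf T}$ with $b^{(j)}\ge0$. Each factor lies in the range of the matrix. It is therefore the restriction to the grid of a trigonometric polynomial of degree at most $n$, and

$$
S_k=\sum_j|\hat b^{(j)}_k|^2.
$$

Nonnegativity on the grid gives $|\hat b_k|\le\hat b_0$ for each factor $b$, so $|b'|\le n(n+1)\hat b_0$. Thus $b+\pi n(n+1)\hat b_0/M$ is nonnegative everywhere. Apply Fejér's inequality to it, square, sum over $j$, and let $M\to\infty$. This gives Eq. (8).

For equality, take $c(u)=\int_0^{2\pi}b(t)b(t+u)\,dt$ with $b$ extremal. The kernel $c(t-s)$ is CP, so Theorem 3 applies. ∎
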